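# Two Thirds of the Ground Set: The Optimal Memory–Value Trade-off for Multi-Pass Non-Monotone Submodular Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular Cover (SC) asks for a cheap subset of a ground set $U$ on which a non-negative submodular function $f$ reaches a threshold $\tau$. For non-monotone $f$, the streaming algorithms of Crawford (2021) reach nearly $\tau/2$, but their memory bound may exceed the whole ground set. We determine the best fraction of $\tau$ attainable in expectation with polynomially many value queries, when the stored elements, including the solution, may cost at most a $\delta$ fraction of $U$. Passes and numerical bookkeeping are not charged. Up to an arbitrarily small error, the answer is
$$\rho(\delta)=\frac{4\delta(1-\delta)}{(2-\delta)^2}\quad(\delta\le 2/3),\qquad \rho(\delta)=\frac12\quad(\delta\ge 2/3).$$
Beating $\rho(\delta)$ takes exponentially many queries, even with unit costs. The matching algorithm assumes that each element is cheap relative to $U$, and it keeps Crawford's $O(1/\epsilon^2)$ ratio to the optimal cost. If the solution need not be stored, approaching $\tau/2$ still requires storing more than $58\%$ of $U$.

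## 1 Introduction

Data summarization, graph cuts and revenue maximization all lead to objectives with diminishing returns that can decrease when an element is added. Let $U$ be a universe of size $n$. A function $f:2^U\to\mathbb R_{\ge0}$ is *submodular* if, for each $u$, the gain $f(X\cup\{u\})-f(X)$ does not increase as $X\subseteq U\setminus\{u\}$ grows. Monotonicity is not assumed anywhere in this paper.

**Problem 1 (SC).** Given value queries to a submodular $f:2^U\to\mathbb R_{\geq 0}$, positive costs $w$, and a threshold $\tau\le\max_X f(X)$, minimize $w(X)=\sum_{u\in X}w(u)$ subject to $f(X)\ge\tau$. The optimal cost is denoted $OPT$.

Crawford (2021) reads $w(u)$ as the space needed to hold $u$, such as the size of an image, and measures memory by the total cost of the stored elements. Her algorithm MULTI reaches $(1-\epsilon)\tau/2$ with cost and memory $O(OPT/\epsilon^2)$. She also shows that polynomially many queries cannot improve the factor $1/2$.

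This memory bound says nothing once $OPT\ge\epsilon^2w(U)/4$. In that regime MULTI may hand all of $U$ to a subroutine for Unconstrained Submodular Maximization (USM). The standard subroutine, double greedy, begins by evaluating $f$ on its entire input. Crawford's experiments report memory as a fraction of the data set, and double greedy is the baseline at fraction one. How far can this fraction be lowered in the worst case, and how much value is lost below that point?

**Contributions.** Both questions are answered exactly, for algorithms that may take many passes.

Theorem 1 shows that an algorithm returning at most $\delta n$ elements needs exponentially many queries to beat $\rho(\delta)\tau$ by a constant fraction of $\tau$. For instance, with half of the ground set in memory the barrier is $4\tau/9$ rather than $\tau/2$.

Theorem 2 drops the requirement that the solution be stored, and limits only the size of the queries. The barrier is then at most $1/4+O(\delta^2)$ for small $\delta$, and it is below $1/2$ for all $\delta\le0.586$. These two bounds are not claimed to be tight.

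The algorithm LEARN, in Section 3.2, matches Theorem 1 for every $\delta$ when single elements are cheap relative to $U$. In particular, it gives a $(1/2-\epsilon)$-approximation for USM without querying any set that costs more than two thirds of the ground set. It takes $O(n^2/\epsilon^2)$ passes and keeps $O(n)$ numbers besides the stored elements. The case of few passes is left open.

The algorithm CAPPED, in Section 3.3, combines LEARN with MULTI. It has the value and memory guarantees of the former and the cost guarantee of the latter.

**Definitions and Notation.**

1. An algorithm has *memory $\delta$* if its stored elements always cost at most $\delta w(U)$, it queries only subsets of stored elements, and its solution is stored when it halts. Identifiers and numbers are free.
2. $\Delta f(X,u)=f(X\cup\{u\})-f(X)$, $f^*=\max_Xf(X)$, and $w_{max}=\max_u w(u)$.
3. The multilinear extension $F(y)$ is the expected value of $f$ on a set containing each $u$ independently with probability $y_u$.

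The following standard facts are used (Calinescu et al., 2011). The function $F$ is affine in each coordinate, and $\nabla F$ is coordinatewise non-increasing. Hence for $y\le y'$, $F$ is concave on the segment from $y$ to $y'$, and
$$\langle\nabla F(y'),y'-y\rangle\le F(y')-F(y)\le\langle\nabla F(y),y'-y\rangle. \tag{1}$$

## 2 Related Work

For USM, a random set achieves $1/4$, and beating $1/2$ takes exponentially many queries (Feige et al., 2011). Double greedy achieves $1/2$ (Buchbinder et al., 2015), and it can be derandomized (Buchbinder and Feldman, 2018). Both versions query the full ground set.

Streaming algorithms for monotone SC were given by Norouzi-Fard et al. (2016). For non-monotone SC, the cost ratio $O(1/\epsilon^2)$ of Crawford (2021) was lowered to $O(1/\epsilon)$ by Feldman and Kuhnle (2025), and Liu and Zhang (2026) obtained that ratio with linearly many queries. These guarantees are relative to the optimal cost or budget, and give no bound below $w(U)$ when it is large. Charging for stored elements but not for bits follows Rubinstein and Zhao (2022, Remark 2.1). Restricted queries for monotone objectives are studied in *The Origin Matters* (2027).

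The closest work is that of Aggarwal and Lu (2026) and Aggarwal and Du (2026), on maximization over down-closed sets. They map the state of an online learner to a fractional solution and prove a comparison inequality with a linear error term, in the framework of Pedramfar and Aggarwal (2024). We use the same framework, and we also borrow their idea of ordering coordinates by the learner's state.

The expression $4b/(1+2b)^2$, which is $\rho(\delta)$ at $b=(1-\delta)/\delta$ for $\delta\le2/3$, occurs in Aggarwal and Du's discussion of the map $r\mapsto r/(b+r)$. We therefore do not claim this value as new for algorithms with unrestricted queries. Their inequalities, however, evaluate $f$ along a chain that starts at the full ground set. Our algorithmic contribution is Lemma 2, which obtains this coefficient from small queries alone.

Our lower bounds use the hidden bisection of Feige et al. (2011), developed into the symmetry gap method by Vondrák (2013). Using a cut term to hold two coordinates in place goes back to Oveis Gharan and Vondrák (2011). The polynomial $s(1-y_1y_2)$ appears in Theorem 3.4 of Aggarwal and Du (2026), where it limits maps of the learner's state.

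## 3 Algorithms and Theoretical Guarantees

We begin with the two lower bounds, which are proven in Appendix A.2.

**Theorem 1.** *For every $\delta\in(0,1]$ and $\epsilon>0$ there is $\lambda>0$ such that the following holds for all large $n$. Suppose a randomized adaptive algorithm makes at most $e^{\lambda n}$ queries, of any size, and returns a set $S$ with $|S|\le\delta n$. Then on some unit-cost instance of SC,*
$$\mathbb E f(S)\le(\rho(\delta)+\epsilon)\tau.$$

The hard instance has a large block of interchangeable elements and a small block with a hidden bisection. Taking the right side of the bisection is harmless to the large block. An algorithm must take both sides equally, which discounts the value of the large block. To compensate, it needs more than half of that block.

**Theorem 2.** *For every $\delta\in(0,1)$ and $\epsilon>0$ there is $\lambda>0$ such that the following holds for all large $n$. Suppose a randomized adaptive algorithm makes at most $e^{\lambda n}$ queries, each of size at most $\delta n$, and returns an arbitrary set $S$. Then:*

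- *(i) On some unit-cost instance, $\mathbb E f(S)\le\big(\frac14(1+\frac{\delta^2}{1-\delta})^2+\epsilon\big)\tau$;*
- *(ii) If $\delta<(\sqrt{145}-5)/12\approx0.5868$, then on some unit-cost instance $\mathbb E f(S)\le(\frac12-\sigma)\tau$, where $\sigma>0$ depends only on $\delta$.*

The rest of this section shows that Theorem 1 is tight for algorithms with memory $\delta$. The main work is in the subroutine SAMPLE.

### 3.1 The Algorithm SAMPLE

SAMPLE takes a rate $p\in(0,2/3]$ and a vector $z\in[0,1]^U$, which is a guess at the indicator of a maximizer of $f$. It loads a random $p$ fraction of $U$. From this it produces a candidate solution and a direction in which to correct $z$.

Define the constants
$$b=\frac{1-p}{p},\qquad \beta=b+\frac34,\qquad z_0=\beta p=1-\frac p4,\qquad \Gamma=1+b+\frac1{4b}=\frac1{\rho(p)}.$$
For $c\in[0,3/4]$, define the weights
$$k_A(c)=b\left(\tfrac14+c\right),\qquad k_D(c)=(1+b)\left(\tfrac34-c\right),\qquad k_E=\frac{1+b}{4b}.$$
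They satisfy
$$k_A+k_D+c+k_E=\Gamma,\qquad c+pk_D=\tfrac34,\qquad (1-p)k_E=\tfrac14. \tag{2}$$

Split $U$ into $T=\{u:z_u>z_0\}$ and $L=U\setminus T$. For $u\in T$ put $x_u=p$. For $u\in L$ put
$$x_u=\frac{1+4bz_u}{(1+2b)^2},\qquad \mu_u=\frac{\beta-(1+b)z_u}{1+4bz_u},\qquad c_u=\max\left\{0,\frac{3z_u\mu_u-1/4}{1-z_u}\right\},$$
and let $\theta_u=\frac14+(c_u+k_D(c_u))x_u$. These choices are made so that the following holds. The proof is a calculation, given in Appendix A.1.

**Claim 1.** *Let $u\in L$, and write $x,c,k_A,k_D$ for $x_u,c_u,k_A(c_u),k_D(c_u)$. Then:*

- *(i) $0\le x\le p$ and $0\le c\le3/4$;*
- *(ii) $cx\le k_E(p-x)$;*
- *(iii) $c(1-x)\le(k_A+b\beta)x$;*
- *(iv) $z_u(1-\theta_u)\le k_Ax$, where $1-\theta_u=c(1-x)+k_D(p-x)\geq 0$.*

Order $U$ by listing $T$ first, by non-increasing $z_u$, and then $L$, by non-increasing $c_u$. Write $U_{<u}$ and $U_{>u}$ for the elements before and after $u$. Consider the vectors that agree with $x$ on $U_{<u}$. Let $a_u$ be $\partial_uF$ at the one that is $0$ elsewhere, and let $g_u$ be $\partial_uF$ at the one that is $p$ elsewhere. The correction direction is
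$$v_u=\begin{cases}\dfrac{\beta}{z_u}\big(g_u-(1-p)a_u\big),&u\in T,\\[2mm](1-\theta_u)a_u+\theta_ug_u,&u\in L.\end{cases}\tag{3}$$

> **Algorithm 1: SAMPLE**
> **Input:** $z$, $p$
> 1. Draw independent uniform $\xi_u\in[0,1]$. Let $R=\{u:\xi_u<p\}$ and $S=\{u:\xi_u<x_u\}\subseteq R$.
> 2. In one pass, load $R$ and query $f(S)$.
> 3. In a second pass, for each arriving $u$ compute
> $\hat a_u=\Delta f(S\cap U_{<u},u)$ and $\hat g_u=\Delta f((S\cap U_{<u})\cup(R\cap U_{>u}),u)$.
> 4. Define $\hat v$ by (3), with $\hat a,\hat g$ in place of $a,g$. Release $R$.
> 5. **return** $f(S)$, the identifiers of $S$, and $\hat v$.

#### 3.1.1 Theoretical Guarantees of SAMPLE

**Lemma 1.** *SAMPLE has the following properties:*

- *(i) It makes $4n+1$ queries and stores cost at most $w(R)+w_{max}$;*
- *(ii) $\mathbb Ef(S)=F(x)$ and $\mathbb E\hat v=v$;*
- *(iii) $|\hat v_u|\le2\Gamma f^*$ for all $u$.*

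*Proof.* Items (i) and (ii) follow from the construction. For (iii), every marginal gain lies in $[-f^*,f^*]$. On $L$, (3) is a convex combination. On $T$, we have $\beta/z_u\le 1/p\le\Gamma$. ∎

The next lemma says that either $x$ is a good solution or $v$ points from $z$ toward a maximizer.

**Lemma 2.** *For every $z\in[0,1]^U$ and every $Z\subseteq U$,*
$$f(Z)\le\Gamma F(x)+\langle v,\mathbf 1_Z-z\rangle.$$

*Proof.* Let $o=\mathbf 1_Z$. We go through $L$ in order and maintain six vectors, with the following coordinates.

| | $T\cap Z$ | $T\setminus Z$ | processed $u\in L$ | rest of $L\cap Z$ | rest of $L\setminus Z$ |
|---|---|---|---|---|---|
| $A'$ | $p$ | $0$ | $x_u$ | $0$ | $0$ |
| $A$ | $p$ | $p$ | $x_u$ | $0$ | $0$ |
| $D$ | $p$ | $p$ | $x_u$ | $p$ | $0$ |
| $G$ | $p$ | $p$ | $x_u$ | $p$ | $p$ |
| $P$ | $p$ | $0$ | $x_u$ | $1$ | $0$ |
| $E$ | $p$ | $p$ | $x_u$ | $1$ | $p$ |

The vectors $A$ and $G$ are the ones that SAMPLE probes. The others exist only in the analysis. At all times,
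$$A'\le A\le D\le G\le E,\qquad A'\le P\le E.\tag{4}$$
Define the potential
$$\Phi_c=k_A(c)F(A')+k_D(c)F(D)+cF(P)+k_EF(E)-b\beta\big(F(A)-F(A')\big).$$
We start with $c=3/4$ and nothing processed. For each $u\in L$ in turn, we lower $c$ to $c_u$ and then process $u$. At the end we lower $c$ to $0$.

Let $h=\sum_{u\in T\setminus Z}g_u$. For $u\in T$ we have $g_u=\partial_uF(p\mathbf 1)$. So by (1), every $y\le p\mathbf 1$ that equals $p$ on $T\setminus Z$ satisfies
$$F(y)-F(y-p\mathbf 1_{T\setminus Z})\ge ph.\tag{5}$$
The starting potential is bounded by the following claim, which is proven in Appendix A.1.

**Claim 2.** *Before any element of $L$ is processed,*
$$\Phi_{3/4}+\beta h\ge f(Z)-\sum_{u\in T}v_u(o_u-z_u).$$

*Lowering $c$.* Lowering $c$ by $t\geq 0$ changes the potential by $t\big[(1+b)F(D)-bF(A')-F(P)\big]$. Since $D-p\mathbf 1_{T\setminus Z}=(1-p)A'+pP$,
$$F(D)\overset{(a)}\ge F\big((1-p)A'+pP\big)+ph\overset{(b)}\ge(1-p)F(A')+pF(P)+ph,$$
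where (a) is (5) and (b) is concavity from $A'$ to $P$. Dividing by $p$ shows that the change is at least $th$. In total, these steps contribute at least $3h/4$.

*Processing $u$.* We drop the subscript from $x_u,c_u,a_u,g_u$, and write $\partial Y$ for $\partial_uF(Y)$. Then $\partial A=a$ and $\partial G=g$, and (4) gives
$$\partial A'\ge a\ge\partial D\ge g\ge\partial E,\qquad\partial A'\ge\partial P\ge\partial E.\tag{6}$$
Let
$$Q=k_Axa+\big[(k_D+c)x-k_E(p-x)\big]g.$$
If $u\notin Z$, the potential changes by
$$\begin{aligned}&(k_A+b\beta)x\,\partial A'-b\beta xa+k_Dx\,\partial D+cx\,\partial P-k_E(p-x)\,\partial E\\&\overset{(a)}\ge k_Axa+k_Dxg+\big[cx-k_E(p-x)\big]\partial E\\&\overset{(b)}\ge Q,\end{aligned}$$
where (a) is by (6), and (b) is by Claim 1(ii) and $\partial E\le g$. If $u\in Z$, it changes by
$$\begin{aligned}&(k_A+b\beta)x\,\partial A'-b\beta xa-k_D(p-x)\,\partial D-c(1-x)\,\partial P-k_E(1-x)\,\partial E\\&\overset{(a)}\ge\big[(k_A+b\beta)x-c(1-x)\big]\partial A'-b\beta xa-k_D(p-x)a-k_E(1-x)g\\&\overset{(b)}\ge\big[k_Ax-c(1-x)-k_D(p-x)\big]a-k_E(1-x)g\\&\overset{(c)}=Q-v_u,\end{aligned}$$
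where (a) is by (6); (b) is by Claim 1(iii) and $\partial A'\ge a$; and (c) is by (2) and (3).

By (2), the coefficients of $a$ and $g$ in $Q-z_uv_u$ sum to $\Gamma x-\frac1{4b}-z_u$. This is zero by the choice of $x$. Hence
$$Q-z_uv_u=\big[k_Ax-z_u(1-\theta_u)\big](a-g)\ge0$$
by Claim 1(iv). In both cases, the change is therefore at least $Q-v_uo_u\ge-v_u(o_u-z_u)$.

*The final potential.* At the end, $A=D=E$ is the vector $x$, and $A'=x-p\mathbf 1_{T\setminus Z}$. By (2) and (5),
$$\Phi_0=\Gamma F(x)-b(1+b)\big(F(x)-F(A')\big)\le\Gamma F(x)-bh.$$
Adding up all the changes, and using $b+3/4=\beta$, gives
$$\Gamma F(x)\ge\Phi_{3/4}+\beta h-\sum_{u\in L}v_u(o_u-z_u),$$
where $\Phi_{3/4}$ is the starting potential. Claim 2 completes the proof. ∎

### 3.2 The Algorithm LEARN

LEARN feeds the directions from SAMPLE to projected gradient ascent (Zinkevich, 2003), with the adaptive step size of Streeter and McMahan (2010). It returns the best candidate that it sees. The quantities $n$, $w(U)$ and $w_{max}$ are found in a preliminary pass.

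> **Algorithm 2: LEARN**
> **Input:** $\delta$, $\epsilon$
> 1. Set $p=\min\{\delta,2/3\}-\epsilon/3$, $N=\lceil81n^2/\epsilon^2\rceil$, and $z^1=0$.
> 2. **for** $i=1,\dots,N$ **do**
>    - Run SAMPLE$(z^i,p)$ to get $S_i$ and $\hat v^i$. If loading $R$ would take the stored cost above $\delta w(U)-w_{max}$, halt and **return** $\emptyset$.
>    - Set $V_i=\sum_{j\le i}\|\hat v^j\|_2^2$.
>    - Let $z^{i+1}$ be the projection of $z^i+\sqrt{n/V_i}\,\hat v^i$ onto $[0,1]^U$, or $z^i$ if $V_i=0$.
> 3. Load and **return** the $S_i$ of largest value.

#### 3.2.1 Theoretical Guarantees of LEARN

**Theorem 3.** *Let $0<\epsilon<\delta\le1$, and suppose that*
$$w_{max}\le\frac{\epsilon^2w(U)}{54\ln(7n/\epsilon)}.\tag{7}$$
*Then LEARN:*

- *(i) Returns $S$ with $\mathbb Ef(S)\ge(\rho(\delta)-\epsilon)f^*\ge(\rho(\delta)-\epsilon)\tau$;*
- *(ii) Has memory $\delta$ on every run;*
- *(iii) Takes $O(n^2/\epsilon^2)$ passes, makes $O(n^3/\epsilon^2)$ queries, and keeps $O(n)$ numbers.*

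*With unit costs, (7) holds for all large $n$.*

*Proof.* Items (ii) and (iii) follow from Lemma 1(i) and the halting test.

For (i), first consider LEARN without the halting test. Let $o$ be the indicator of a maximizer of $f$, and let $\eta_i=\sqrt{n/V_i}$. Rounds with $V_i=0$ contribute nothing below. Projection does not increase the distance to $o$, so
$$\langle\hat v^i,o-z^i\rangle\le\frac{\|z^i-o\|^2-\|z^{i+1}-o\|^2}{2\eta_i}+\frac{\eta_i}2\|\hat v^i\|^2.$$
The $\eta_i$ are non-increasing, $\|z^i-o\|^2\le n$, and $\sum_i\|\hat v^i\|^2/\sqrt{V_i}\le2\sqrt{V_N}$. Summing and applying Lemma 1(iii) gives
$$\sum_{i=1}^N\langle\hat v^i,o-z^i\rangle\le\tfrac32\sqrt{nV_N}\le3n\Gamma f^*\sqrt N.$$
Conditioned on the earlier rounds, Lemmas 1(ii) and 2 give
$$f^*\le\mathbb E\big[\Gamma f(S_i)+\langle\hat v^i,o-z^i\rangle\big].$$
Averaging over $i$,
$$\mathbb E\max_if(S_i)\ge\left(\rho(p)-\frac{3n}{\sqrt N}\right)f^*\ge\left(\rho(\delta)-\frac{2\epsilon}3\right)f^*.$$
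The last step uses $\rho'(t)=4(2-3t)/(2-t)^3\in[0,1]$ on $[0,2/3]$.

It remains to account for the test. We have $\mathbb Ew(R)\le(\delta-\epsilon/3)w(U)$, and (7) implies $w_{max}\le\epsilon w(U)/6$. Since $\sum_uw(u)^2\le w_{max}w(U)$, Hoeffding's inequality shows that a given round halts with probability at most
$$\exp\left(-\frac{\epsilon^2w(U)}{18w_{max}}\right)\le\left(\frac{\epsilon}{7n}\right)^3\le\frac\epsilon{3N}.$$
So the test lowers the expected value by at most $\epsilon f^*/3$. This proves (i). ∎

### 3.3 The Algorithm CAPPED

LEARN does not try to minimize cost. This matters only when $OPT$ is small, and in that case MULTI fits in memory.

Let $r=(1+\epsilon)(4/\epsilon^2+1)$, where $2/\epsilon$ is an integer. Consider MULTI with the deterministic $1/2$-approximation of Buchbinder and Feldman (2018) as its subroutine. By Theorem 2 of Crawford (2021), it returns a set of value at least $(1-\epsilon)\tau/2$, and both its solution and its stored elements cost at most $r\cdot OPT$.

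CAPPED runs MULTI until it finishes or is about to store cost above $\delta w(U)-w_{max}$. In the second case, CAPPED releases everything and runs LEARN.

#### 3.3.1 Theoretical Guarantees of CAPPED

**Theorem 4.** *Under the assumptions of Theorem 3, and with $2/\epsilon$ an integer, CAPPED:*

- *(i) Returns $S$ with $\mathbb Ef(S)\ge(\rho(\delta)-\epsilon)\tau$ and, on every run, $w(S)\le r\cdot OPT$;*
- *(ii) Stores cost at most $\min\{\delta w(U),\ r\cdot OPT+w_{max}\}$, counting the arriving element;*
- *(iii) Uses no more passes or queries than MULTI and LEARN together.*

*Proof.* If MULTI finishes, its own guarantees apply, and $(1-\epsilon)/2\ge\rho(\delta)-\epsilon$. Otherwise its memory bound implies $\delta w(U)-w_{max}<r\cdot OPT$. Every set $R$ that LEARN loads then costs less than $r\cdot OPT$, and the solution is a subset of one of them. The remaining statements follow from Theorem 3. ∎

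At $\delta=2/3$, CAPPED keeps the cost ratio of MULTI and reaches $(1/2-\epsilon)\tau$ in expectation. By Theorem 1, no smaller fixed $\delta$ allows this for all $\epsilon$, whatever the cost ratio.

## A Additional Content to Section 3

### A.1 Omitted Lemmas and Proofs

**Proof of Claim 1.** Write $t=z_u\in[0,z_0]$, $\mu=\mu_u$ and $y=1+4bt$. Then
$$\mu y=b(1-t)+\tfrac34-t=(1+b)(z_0-t)\ge0.$$
Substituting $x=y/(1+2b)^2$ and $p=1/(1+b)$ gives
$$k_E(p-x)=\mu x,\qquad 1-x=b(4\mu+1)x.$$
In particular $x\le p$. The formula for $1-\theta_u$ follows from (2).

By these identities, items (ii), (iii) and (iv) are respectively equivalent to
$$c\le\mu,\qquad4c\mu\le1+b,\qquad c(1-t)\ge3t\mu-\tfrac14.$$
The third holds by the definition of $c$. If $c=0$, nothing remains to prove, so assume $4c(1-t)=12t\mu-1>0$.

The bound $c\le\mu$ is equivalent to $4(4t-1)\mu\le1$. This holds because
$$y-4(4t-1)\mu y=4(1+b)(2t-1)^2\ge0.$$
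The bound $c\le3/4$ is equivalent to $12t\mu\le4-3t$. This holds because
$$(4-3t)y-12t\mu y=4-12t(1-t)+4bt>0.$$
Finally, $\mu y\le(1+b)(1-t)$ gives $4c\mu\le(1+b)(12t\mu-1)/y$. It therefore suffices that $12t\mu\le1+y$, and indeed
$$12t\mu y\le12bt+12t\left(\tfrac34-t\right)\le12bt+2\le y(1+y).\qquad∎$$

**Proof of Claim 2.** Here $A,A',P,E$ have their starting values, so
$$\Phi_{3/4}=\tfrac34\big[F(P)+bF(A')\big]+\tfrac14\left[\frac{F(E)}{1-p}+bF(A')\right]-b\beta\big(F(A)-F(A')\big).\tag{8}$$
We bound the three terms in turn. For $u\in T$, let $\pi_u=(1-p)a_u-g_u$. For a prefix $J$ of the order on $T$, define
$$A'_J=p\mathbf 1_{J\cap Z},\qquad P_J=\mathbf 1_Z-(1-p)\mathbf 1_{J\cap Z},\qquad E_J=P_J+p\mathbf 1_{U\setminus Z}.$$
At $J=T$ these are $A'$, $P$ and $E$.

For the first term, observe that
$$f(Z)-F(P_J)\overset{(a)}\le F(\mathbf 1_{J\cap Z})-F(A'_J)\overset{(b)}\le bF(A'_J).\tag{9}$$
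Here (a) holds because $\nabla F$ is non-increasing and $P_J\ge A'_J$. Step (b) holds because concavity and $F(0)\ge0$ give $F(A'_J)\ge pF(\mathbf 1_{J\cap Z})$. Taking $J=T$, the first bracket in (8) is at least $f(Z)$.

For the second term, let $I=(T\setminus J)\cap Z$. Concavity in the direction $\mathbf 1_{U\setminus Z}$ and non-negativity give $F(E_J)\ge(1-p)F(P_J)$. Since $p\mathbf 1\le E\le E_J$, inequality (1) gives
$$F(E)\ge F(E_J)-(1-p)\sum_{u\in I}g_u.$$
Next, raise the coordinates in $I$ in order to get from $A'_J$ to $A'$. When $u$ is raised, the current vector is at most $p\mathbf 1_{U_{<u}}$. Therefore
$$F(A')\ge F(A'_J)+p\sum_{u\in I}a_u.$$
Using $bp=1-p$ and (9), the second bracket in (8) is at least $f(Z)+\sum_{u\in I}\pi_u$.

Now let $\varphi_u=4\beta(1-z_u)/z_u$. On $T$ this lies in $[0,1)$ and is non-decreasing along the order. Thus $J=\{u\in T:\varphi_u\le\xi\}$ is a prefix for each $\xi\in[0,1]$. Averaging over uniform $\xi$, the second bracket is at least
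$$f(Z)+\sum_{u\in T\cap Z}\varphi_u\pi_u.$$

For the third term, raise the coordinates in $T\setminus Z$ in order to get from $A'$ to $A$. When $u$ is raised, the current vector is at least $p\mathbf 1_{U_{<u}}$. Hence $F(A)-F(A')\le p\sum_{u\in T\setminus Z}a_u$, and
$$-b\beta\big(F(A)-F(A')\big)+\beta h\ge-\beta\sum_{u\in T\setminus Z}\pi_u.$$

Combining the three bounds,
$$\Phi_{3/4}+\beta h\ge f(Z)+\sum_{u\in T}\beta\pi_u\left[\frac{1-z_u}{z_u}o_u-(1-o_u)\right]=f(Z)+\sum_{u\in T}\frac{\beta\pi_u}{z_u}(o_u-z_u).$$
By (3), $\beta\pi_u/z_u=-v_u$. ∎

### A.2 Limitations of Algorithms with Bounded Memory

Both lower bounds use one family of instances. Its parameters are a small $\eta\in(0,1/4)$, a level $d\in(0,1)$, and weights $\alpha_1,\alpha_2,\alpha_3\ge0$ that sum to one.

Let $m=\lfloor\eta n\rfloor$, and split $U$ into a block $B$ of size $2m$ and its complement $V$. Choose independent uniformly random sets $C\subset B$ and $W\subset V$, each of size $m$. For $S\subseteq U$, write
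$$y_1=\frac{|S\cap C|}m,\quad y_2=\frac{|S\cap (B\setminus C)|}m,\quad s=\frac{|S\cap V|}{|V|},\quad t=\frac{|S\cap W|}m,\quad q=\frac{y_1+y_2}2.$$
With $a_+=\max\{a,0\}$, define
$$\psi=q^2-\tfrac14\big(|y_1-y_2|-\eta\big)_+^2,$$
$$k(s,t)=\min\{s,d\}\min\left\{1,\frac{1-t}{1-d}\right\}+(s-d)_+(1-t),$$
$$f(S)=\alpha_1(y_1+y_2-2\psi)+\alpha_2\,s(1-\psi)+\alpha_3\,k(s,t).$$

**Lemma 3.** *The function $f$ is submodular, $0\le f\le2$, and $f^*\ge1-3\eta$.*

*Proof.* We have $0\le\psi\le q^2$ and $0\le k\le1$, which give the bounds on $f$.

Adding an element increases $(y_1,y_2,s,t)$ by a fixed non-negative vector. For submodularity, it thus suffices that every partial derivative be non-increasing in every variable.

Let $\chi(a)=\operatorname{sign}(a)(|a|-\eta)_+$, which is non-decreasing and 1-Lipschitz, with $\chi(0)=0$. Then
$$\partial\psi/\partial y_1=\tfrac12\big(y_1+y_2-\chi(y_1-y_2)\big)$$
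is non-negative and non-decreasing in both variables. The same holds for $y_2$. This settles the first two terms of $f$. For the third, the right derivatives are
$$\partial_sk=\begin{cases}\min\{1,\frac{1-t}{1-d}\},&s<d,\\1-t,&s\ge d,\end{cases}\qquad\partial_tk=-\frac{\min\{s,d\}}{1-d}\mathbf 1[t\ge d]-(s-d)_+.$$
Both are non-increasing in $s$ and in $t$.

Finally, the set $C\cup(V\setminus W)$ has $y_1=1$, $y_2=t=0$, $s\ge1-2\eta$ and $\psi\le\eta/2$. Its value is at least $1-3\eta$. ∎

Set $\tau=1-3\eta$, and define
$$\bar f(q,s)=2\alpha_1q(1-q)+\alpha_2s(1-q^2)+\alpha_3k(s,s).$$
Note that $q$ and $s$ do not depend on $(C,W)$.

**Lemma 4.** *Consider an algorithm that makes at most $e^{m\eta^2/4}$ queries and always returns a set with $s\le s_0$. Suppose either that $\alpha_3=0$, or that every query has $s\le d-\eta$. Then for some $(C,W)$, as $n\to\infty$,*
$$\mathbb Ef(S)\le\max_{q\in[0,1],\ s\in[0,\min\{s_0,1\}]}\bar f(q,s)+\frac\eta{1-d}+o(1).$$

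*Proof.* Call a set *typical* if $|y_1-y_2|\le\eta$ and $|t-s|\le\eta$. By Hoeffding's (1963) inequality for sampling without replacement, a fixed set fails to be typical with probability at most $4e^{-m\eta^2/2}$.

A typical set has $\psi=q^2$. Also, $k(s,t)=k(s,s)=s$ whenever $s,t\le d$. Hence every typical query that the algorithm may ask is answered by $\bar f(q,s)$.

We may assume that the algorithm enforces its own limits, whatever answers it receives. Fix its random bits and run it with all queries answered by $\bar f$. The resulting queries and output do not depend on $(C,W)$. By a union bound, all of them are typical with probability $1-o(1)$. In that event, the run on $f$ is identical. Since $|\partial_tk|\le1/(1-d)$, its output has value at most $\bar f(q,s)+\eta/(1-d)$. Otherwise the value is at most $2$. Averaging over the random bits and over $(C,W)$ proves the lemma. ∎

A set of at most $\delta n$ elements has $s\le\delta/(1-2\eta)\le\delta+4\eta$. In both proofs below, $\eta$ is chosen last and sufficiently small, and $\lambda=\eta^3/5$.

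**Proof of Theorem 1.** Take $\alpha_3=0$ and $d=1/2$. If $\delta\ge2/3$, take $\alpha_1=1$, so that $\bar f\le1/2$. Otherwise take
$$\alpha_1=\frac{\delta^2}{(1-\delta)(2-\delta)},\qquad\alpha_2=\frac{2-3\delta}{(1-\delta)(2-\delta)}.$$
For $s\le\delta+4\eta$ we have $\bar f(q,s)\le\bar f(q,\delta)+4\eta$. Moreover,
$$\bar f(q,\delta)=\frac{\delta}{(1-\delta)(2-\delta)^2}\big[(2-\delta)(1-q)\big]\big[2-3\delta+(2-\delta)q\big].$$
The two brackets sum to $4(1-\delta)$, so their product is at most $4(1-\delta)^2$. Hence $\bar f(q,\delta)\le\rho(\delta)$. Lemma 4 now gives $\mathbb Ef(S)\le\rho(\delta)+6\eta+o(1)$, while $\tau=1-3\eta$. ∎

**Proof of Theorem 2.** Fix $d\in(\delta,1)$, and take $\eta\le(d-\delta)/5$. Then Lemma 4 applies with $s_0=1$. Let $\omega=d^2/(1-d)$. For all $s\in[0,1]$,
$$k(s,s)\le(1-s)(s+\omega).\tag{10}$$
Indeed, equality holds for $s\ge d$. For $s\le d$, the right side minus the left is $\omega(1-s)-s^2\ge0$.

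For (i), take $\alpha_3=1$. By (10), $\bar f\le(1+\omega)^2/4$. Choosing $d$ close to $\delta$ gives the result.

For (ii), the assumption on $\delta$ says that $\delta^2/(1-\delta)<5/6$. Fix $d$ with $\omega<5/6$, and let $\nu=\frac43(\frac13+\omega)$. Take $(\alpha_1,\alpha_2,\alpha_3)$ proportional to $(M,\nu,1)$, where $M$ is chosen below. The tangent at $s=2/3$ to the concave right side of (10) gives
$$k(s,s)+\tfrac34\nu s\le\tfrac13\left(\tfrac23+\omega\right)+\tfrac\nu2.$$
Writing $e=q-1/2$, we also have
$$2Mq(1-q)+\nu s(1-q^2)\le\frac M2-2Me^2+\frac34\nu s+\nu|e|\le\frac M2+\frac34\nu s+\frac{\nu^2}{8M}.$$
Adding these two inequalities,
$$(M+\nu+1)\,\bar f(q,s)\le\frac{M+\nu+1}2-\frac{5/6-\omega}3+\frac{\nu^2}{8M}.$$
For large enough $M$, the maximum of $\bar f$ is therefore below $1/2$ by a margin that depends only on $\delta$. Lemma 4 completes the proof. ∎
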